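\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\obs}{\mathit{Obs}}
\newcommand{\cost}{\overline{\mathit{Cost}}}
\newcommand{\opt}{\mathit{Opt}}
\newcommand{\dtamu}{\mathrm{DTA}_\mu}
\newcommand{\deb}{\mathit{deb}}
\newcommand{\cre}{\mathit{cre}}
\newcommand{\wt}{\mathit{wt}}
\newcommand{\on}{\mathit{on}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{The Best Computable Approximation Ratio for\\ Timed Dynamic Observers with Fixed Resources\\ Is the Number of Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

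\begin{document}
\maketitle

\begin{abstract}
We study the synthesis of a dynamic observer with fixed resources that diagnoses a timed automaton and minimizes the long-run average number of active sensors. For $n\ge2$ sensors and $0<\eps<1/2$, no algorithm can tell an optimal cost of at most $1+\eps$ from one of at least $n-\eps$. This holds for every resource and for two-clock plants, with no bound on the number of events per time unit. The best computable approximation ratio is exactly $n$. For this cost, the bounded cost problem left open by Cassez is undecidable at every threshold strictly between $1$ and $n$, and is in 2EXPTIME at all other thresholds.
\end{abstract}

\section{Introduction}

A diagnoser watches some of the events of a plant and must report the occurrence of a hidden fault within a bounded delay~\cite{sampath}. Each event is detected by a sensor, and an active sensor consumes energy. A \emph{dynamic observer}~\cite{ct} saves energy by choosing, after each event it sees, which sensors stay on. Its cost is the number of active sensors, averaged over the worst long runs of the plant.
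\smallskip

\noindent\textbf{\textit{Dynamic Observers for Timed Automata.}}
Diagnosability of timed automata is PSPACE-complete~\cite{tripakis}. Synthesis problems for timed automata are usually posed with fixed \emph{resources}, that is, fixed clocks, maximal constant and granularity. Under this restriction, deterministic timed diagnosers~\cite{bcd} and most permissive observers~\cite{cassez} can be computed in 2EXPTIME. Timed synthesis against a nondeterministic specification of the bad behaviors is decidable even if the maximal constant is left free~\cite{clp}.

Cassez~\cite[Problem~10]{cassez} asked whether one can decide if some observer with given resources ensures diagnosability at mean cost at most $k$. He gave a 2EXPTIME lower bound and suggested that a matching algorithm might exist.
\smallskip

\noindent\textbf{\textit{Our Contribution and Related Work.}}
With $n$ sensors, a finite observer costs either $0$ or between $1$ and $n$. We show that no algorithm can separate the two ends of this range. From a two-counter machine we build a plant whose optimal cost is at most $1+\eps$ if the machine halts, and at least $n-\eps$ otherwise. In the second case, neither finer guards, larger constants nor a longer diagnosis delay help, as long as the number of clocks is unchanged. So when the optimum is positive, no algorithm guarantees a better ratio than leaving every sensor on. We also show that the thresholds $k\le1$ are decidable in 2EXPTIME. Our plants have two clocks and no timelocks, but may emit arbitrarily many events in one time unit.

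Several related \emph{exact} problems are known to be undecidable. They include the comparison of tropical automata~\cite{krob,abk}, and hence of ratio automata~\cite{fgr}, mean-payoff games with partial observation~\cite{ddgrt,hppr}, and mean-payoff timed games~\cite{bcr,gjkt}. Such results do not exclude approximation. For instance, the least average weight per letter in a max-plus automaton is uncomputable but can be approximated to any precision~\cite{cd,dgm}. Guilmant and Ouaknine~\cite{go} do prove inapproximability, for weighted timed reachability games with weights of both signs and unrestricted strategies. An observer is much weaker than a player of such a game: it has bounded resources and cannot affect the plant.

From~\cite{abk,ddgrt} we borrow the idea of a hidden run that guesses an error in a repeated computation and exposes it by comparing two counts. We add three constructions.
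\begin{itemize}
\item We encode counters by repeated squaring, which tolerates any fixed multiplicative error in the comparisons (Section~\ref{sec-ratio}).
\item Since sensor costs add up, an observer can take both options of a binary choice for twice the price. We nest games so that an observer that keeps doing this must switch everything on (Section~\ref{sec-game}).
\item We keep all the observer's clocks busy, so that it cannot tell which counts are being compared (Section~\ref{sec-plant}). This uses the ``two events one time unit apart'' language of Alur and Dill~\cite{ad}.
\end{itemize}
Section~\ref{sec-upper} gives the matching upper bounds by standard techniques.

\section{Preliminaries}

\subsection{Plants}
Let $\Sigma$ be a set of $n$ events. A \emph{plant} is a finite timed automaton~\cite{ad} over $\Sigma\cup\{\tau,f\}$, where $\tau$ is silent and $f$ is the fault. Guards are conjunctions of comparisons of a clock with an integer, and invariants are conjunctions of upper bounds.

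Runs are finite and start in the initial state. The \emph{trace} of a run records its events in $\Sigma$, their times, and the total duration. A run is \emph{non-faulty} if it contains no $f$. It is \emph{$\Delta$-faulty} if at least $\Delta$ time units elapse after some $f$. A plant is \emph{timelock-free} if every run has extensions of arbitrarily large duration.

\subsection{Observers}
We use the model of~\cite{cassez}.

\begin{definition}[Observer]
An \emph{observer} $\obs$ is a deterministic complete timed automaton over $\Sigma$, without invariants, in which each location $\ell$ has a set $O(\ell)\subseteq\Sigma$ of active sensors. An event outside $O(\ell)$ leaves the location and the clocks unchanged. The \emph{observation} of a run is its trace with these events erased.
\end{definition}

A plant $A$ is \emph{$(\obs,\Delta)$-diagnosable} if no $\Delta$-faulty run has the same observation as a non-faulty run. It is \emph{$(\Sigma,\Delta)$-diagnosable} if this holds for the observer that keeps all sensors on.

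A \emph{resource} is a triple $\mu=(Z,\max,\frac1m)$, where $Z$ is a finite set of clocks, $\max\in\mathbb N$, and $m\ge1$ is an integer. An observer has resource $\mu$ if its guards compare clocks of $Z$ with multiples of $\frac1m$ of absolute value at most $\max$. All observers below have some resource. We write $\dtamu$ for those of resource $\mu$ with finitely many locations.

\subsection{Cost}
Location $\ell$ costs $|O(\ell)|$ per time unit, and switching is free. This is the timed form of the cost in~\cite{ct} and a special case of the costs allowed in~\cite{cassez}. Let $\mathit{Cost}(\varrho)$ be the total paid along a run $\varrho$. With $\sup\varnothing=0$, put
\[
\cost(A,\obs)=\limsup_{t\to\infty}\ \sup_{\varrho\text{ of duration }t}\frac{\mathit{Cost}(\varrho)}{t}.
\]
Let $\opt_\mu(A,\Delta)$ be the infimum of $\cost(A,\obs)$ over the $\obs\in\dtamu$ for which $A$ is $(\obs,\Delta)$-diagnosable.

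\section{The Problem \& the Main Theorem}

\begin{prob}[Bounded Cost Dynamic Observer~\cite{cassez}]\label{prob-main}\mbox{}\\
\textsc{Inputs:} A plant $A$, $\Delta\in\mathbb N$, a resource $\mu$ and a rational $k\ge0$.\\
\textsc{Problem:} Does some $\obs\in\dtamu$ with $\cost(A,\obs)\le k$ make $A$ $(\obs,\Delta)$-diagnosable?
\end{prob}

In~\cite{cassez} the threshold $k$ is an integer. Our results cover that case.

\begin{theorem}\label{thm-gap}
Let $n\ge2$ and $r\ge0$ be integers and let $\eps>0$ be rational. From a two-counter machine $\M$ one can compute a timelock-free, $(\Sigma,1)$-diagnosable plant $A$, with two clocks and $n$ events, such that:
\begin{enumerate}
\item If $\M$ halts, there is a finite observer $\obs$ with $r$ clocks, using no constant but $1$, such that $A$ is $(\obs,1)$-diagnosable and $\cost(A,\obs)\le1+\eps$.
\item If $\M$ does not halt, then $\cost(A,\obs)\ge n-\eps$ for every observer $\obs$ with at most $r$ clocks such that $A$ is $(\obs,\Delta)$-diagnosable for some $\Delta$. Here $\obs$ may have any granularity, any maximal constant and infinitely many locations.
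\end{enumerate}
\end{theorem}

The next three sections prove the theorem.

\section{A Gap for Ratio Automata}\label{sec-ratio}

A two-counter machine is a finite control graph with an initial and a final state. Each edge increments a counter, decrements a positive counter, or tests a counter for zero. The machine \emph{halts} if it can reach the final state starting with both counters at zero. Halting is undecidable~\cite{minsky}.

\begin{definition}[Ratio Automaton]
A \emph{ratio automaton} is a nondeterministic finite automaton, without acceptance condition, whose transitions each carry a \emph{debit} and a \emph{credit} in $\{0,1\}$. Their sums on a path $\pi$ are $\deb(\pi)$ and $\cre(\pi)$. Paths are finite and start in the initial state. A path is \emph{along} an infinite word if it reads a prefix of that word.
\end{definition}

\begin{lemma}\label{lem-ratio}
From $\M$ and an integer $K\ge2$ one can compute a ratio automaton $\R$ over $\{0,1\}$ such that:
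\begin{enumerate}
\item If $\M$ halts, there are $w\in\{0,1\}^+$ and $C\in\mathbb N$ with $\deb(\pi)\le\cre(\pi)+C$ for all paths $\pi$ along $w^\omega$.
\item Otherwise, along every infinite word there are paths $\pi$ of arbitrarily large debit with $\deb(\pi)\ge K\cdot\cre(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace each counter $c$ by two \emph{tallies} $c^+$ and $c^-$, which count its increments and its decrements. A control path is a computation iff $c^-\le c^+$ after each decrement of $c$ and $c^+\le c^-$ at each zero test of $c$.

\emph{Encoding.} Let the alphabet $\Lambda$ consist of the edges of $\M$ and the letters $e$, $\#$ and $\$$. A \emph{row} is a word in $e^+\#$. A \emph{block} is a nonempty sequence of rows, and its \emph{size} is its number of $e$'s. A \emph{segment} is a word that ends with its only $\$$. A segment is \emph{well formed} if it equals
\[
B_0\,\iota_1B_1\cdots\iota_hB_h\,\$,
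\]
where $B_0=e^{K^6}\#$, the edges $\iota_1\cdots\iota_h$ form a control path from the initial to the final state, and $B_i$ is empty if $\iota_i$ is a zero test and is a block otherwise.

For $i\ge1$, a block $B_i$ belongs to the tally increased by $\iota_i$. The block $B_0$ belongs to all four tallies. The \emph{current block} of a tally after step $i$ is the last of $B_0,\dots,B_i$ that belongs to it. The \emph{parent} of $B_i$ is the current block of its tally after step $i-1$. The \emph{generation} of $B_0$ is $0$, and that of any other block is one more than that of its parent. Thus the value of a tally is the generation of its current block.

\emph{Comparisons.} The \emph{comparisons} of a segment are the following pairs $(X,Y)$ of sets of positions. An ill-formed segment has only one, in which $X$ is its last position and $Y=\varnothing$. A well-formed segment has two kinds.
\begin{itemize}
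\item[(a)] For each block $B$ other than $B_0$, one of $X,Y$ is the set of $e$'s of the parent of $B$. The other is either the set of $\#$'s of $B$ or the set of $e$'s of one row of $B$. Both orders are included.
\item[(b)] For each decrement of $c$, the sets $X$ and $Y$ are the $e$'s of the current blocks of $c^-$ and $c^+$, respectively, after that step. For each zero test of $c$ the two roles are exchanged.
\end{itemize}

Suppose $\M$ halts. Encode a halting computation, giving $x$ rows of $x$ letters $e$ to each block whose parent has size $x$. Every comparison of this segment has $|X|\le|Y|$.

Conversely, suppose that every comparison of some segment has $|X|\le K|Y|$. We show that $\M$ halts. The segment is well formed. By~(a), a block whose parent has size $x$ has size between $x^2/K^2$ and $K^2x^2$. By induction on $v$, the size $x$ of a block of generation $v$ satisfies
\[
4\cdot2^v+2\ \le\ \log_Kx\ \le\ 8\cdot2^v-2 .
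\]
So each block is at least $K^4$ times as large as any block of smaller generation. The comparisons~(b) therefore give the required inequalities between tallies, and the control path is a halting computation.

\emph{The automaton.} The segments marked with one of their comparisons form an effectively regular language, because the description above is in monadic second-order logic. On each segment, $\R$ guesses a comparison, takes debit $1$ at the positions in $X$, and takes credit $1$ at those in $Y$. It can read $\$$ only if the guess was a comparison, and then it restarts. At the start of a segment it may instead enter a trap, where it takes debit $1$ and credit $0$ on each letter and cannot read $\$$.

If $\M$ halts, let $w$ be the segment built above. A path along $w^\omega$ consists of complete comparisons followed by fewer than $|w|$ transitions. This gives~1).

If $\M$ does not halt, every segment has a comparison with $|X|>K|Y|$, and hence $|X|\ge1$. Along any infinite word, choose such a comparison in each segment, and enter the trap if no $\$$ remains. This gives~2).

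Finally, fix a surjection $\{0,1\}^l\to\Lambda$ and let $\R$ read $l$ bits for each transition, with the weights on the last bit. Both properties are preserved.
\end{proof}

\section{A Sensing Game}\label{sec-game}

Fix an integer $\kappa\ge2$. Let $d=\kappa-1$, and let $\R$ be given by Lemma~\ref{lem-ratio} with $K=\kappa^2$. We want the observer to choose the word read by $\R$, although all it can do is switch sensors on.

\subsection{Rules}
The \emph{slots} are the elements of $I=\{0,\dots,d\}$. The \emph{letters} are the \emph{pause} $\circ$ and the \emph{moves} $(j,\beta)$, where $1\le j\le d$ is the \emph{level} and $\beta\in\{0,1\}$. Let $\Gamma_j$ consist of the pause and the moves of level at most $j$, and let $\Gamma=\Gamma_d$.

In each round the environment announces a letter, and the observer answers with a set of slots. So a \emph{strategy} is a map $s:\Gamma^+\to2^I$. An \emph{annotated word} is a word in which each position carries a subset of $I$. We write $s_u(v)$ for the word $v$ annotated with the answers that $s$ gives when $v$ is announced after $u$.

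\begin{definition}[Vetoes and Validity]
An annotated word over $\Gamma_0$ is \emph{$0$-valid} if all its sets contain $0$. For $j\ge1$, an annotated word over $\Gamma_{j-1}$
\begin{itemize}
\item \emph{vetoes} $(j,0)$ if the set at each of its pauses contains $j$;
\item \emph{vetoes} $(j,1)$ if it is $(j-1)$-valid.
\end{itemize}
Write an annotated word over $\Gamma_j$ as $v_0m_1v_1\cdots m_hv_h$, where the $m_i$ are its moves of level $j$. The move $m_i$ is \emph{vetoed} if $v_{i-1}$ vetoes it. The word is \emph{$j$-valid} if $0$ belongs to the set of every $m_i$ such that none of $m_1,\dots,m_i$ is vetoed.

A strategy is \emph{safe} if its annotation of every word in $\Gamma^*$ is $d$-valid.
\end{definition}

In other words, the observer must pay for slot $0$ at the moves of level $j$ until the environment ignores a veto. It buys one veto with slot $j$, and the other by obeying the rules one level down.

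By induction on $j$, the $j$-valid words form an effectively regular language that is \emph{upward closed}: enlarging the sets preserves vetoes and validity. The strategy that always answers $I$ is safe.

\subsection{Weights}
The slots are weighted by a path of a nondeterministic automaton $\T$ over $\Gamma$, whose transitions carry vectors in $\{0,\dots,\kappa\}^I$. The strategy does not see this path. The automaton has the following parts.
\begin{itemize}
\item $\T_0$ is one state, with a loop on $\circ$ carrying $(1,\dots,1)$.
\item For $1\le j\le d$, $\T_j$ is a copy of $\R$. A transition on $\beta$ with debit $x$ and credit $y$ becomes a transition on $(j,\beta)$ carrying $(x,\kappa y,0,\dots,0)$. Each state also has loops on $\Gamma_{j-1}$ carrying the zero vector.
\item A waiting state has loops on all letters. On a move of level greater than $j$, it may also jump to the initial state of $\T_j$. These transitions carry the zero vector.
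\end{itemize}
Paths start in the waiting state or in the initial state of some $\T_j$. Call a word \emph{$j$-fresh} if it is empty or ends with a move of level greater than $j$. A path can enter $\T_j$ exactly after a $j$-fresh word, and it then reads only letters of $\Gamma_j$.

For a path $\pi$ that reads $\gamma_1\gamma_2\cdots$ with vectors $\alpha_1,\alpha_2,\dots$, put
\[
\wt(\pi)=\sum_h\sum_{i\in I}\alpha_h(i),\quad
\on_s(\pi)=\sum_h\sum_{i\in s(\gamma_1\cdots\gamma_h)}\!\!\alpha_h(i).
\]

\subsection{The Gap}

\begin{lemma}\label{lem-game-yes}
If $\M$ halts, there are a safe finite-memory strategy $s$ and a constant $C$ such that $\on_s(\pi)\le\wt(\pi)/\kappa+C$ for all paths $\pi$ of $\T$.
\end{lemma}

\begin{proof}
Take $w$ and $C$ from Lemma~\ref{lem-ratio}. For each level the strategy keeps a pointer, which is either a position in the cyclic word $w$ or \emph{off}. Initially all pointers are at the start of $w$. A level \emph{wants} $\beta$ if its pointer is at a bit $\beta$.
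\begin{itemize}
\item On a move $(j,\beta)$, if level $j$ wants $\beta$, answer $\{0\}$ and advance its pointer. Otherwise answer $\varnothing$ and turn its pointer off. In both cases, return all lower pointers to the start.
\item On a pause, answer $\{j\}$ for the highest level $j$ that wants $1$. If there is none, answer $\{0\}$.
\end{itemize}

\emph{Safety.} We prove the following by induction on $j$. If pointers $1,\dots,j$ are at the start and no level above $j$ wants $1$, then any word over $\Gamma_j$ announced next gets a $j$-valid annotation. The case $j=0$ is immediate, and the case $j=d$ says that $s$ is safe.

Let $j\ge1$. Letters of $\Gamma_j$ do not change the pointers above $j$. The moves of level $j$ are answered by $\{0\}$ until the first one, $m_i$, that deviates from $w^\omega$. It suffices to show that $m_i$, if it exists, is vetoed. If level $j$ wants $1$ during $v_{i-1}$, then $m_i=(j,0)$ and each pause of $v_{i-1}$ is answered by $\{j\}$. If it wants $0$, then $m_i=(j,1)$. In that case $v_{i-1}$ is $(j-1)$-valid by induction, since the lower pointers are at the start when it begins.

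\emph{Weights.} A path that stays in the waiting state has weight $0$. A path that enters $\T_0$ has $\on_s(\pi)=\wt(\pi)/\kappa$, because pauses are answered by singletons.

When a path enters $\T_j$ with $j\ge1$, pointer $j$ is at the start, and no later letter of the path restarts it. Let $\pi'$ be the path of $\R$ followed before the first deviation from $w^\omega$, or the whole path of $\R$ if there is none. All moves of level $j$ after $\pi'$ are answered by $\varnothing$. Hence
\[
\on_s(\pi)=\deb(\pi')\le\cre(\pi')+C\le\wt(\pi)/\kappa+C.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-game-no}
If $\M$ does not halt, then for every safe strategy $s$ there are paths $\pi$ of $\T$ of arbitrarily large weight with $\on_s(\pi)\ge(1-1/\kappa)\wt(\pi)$.
\end{lemma}

\begin{proof}
Say that $s$ is \emph{committed at level $j$} after a $j$-fresh word $u$ if, for all $v\in\Gamma_j^*$, the word $s_u(v)$ is $j$-valid and the set at each of its pauses contains $\{j+1,\dots,d\}$. A safe strategy is committed at level $d$ after the empty word. We show by induction on $j$ that commitment at level $j$ implies the conclusion.

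If $j=0$, every pause after $u$ is answered by $I$. Take the paths that enter $\T_0$ after $u$.

Let $j\ge1$. Call $y\in\Gamma_j^*$ \emph{open} if it is empty or ends with a move of level $j$, and no move of level $j$ is vetoed in $s_u(y)$. There are two cases.

Suppose that for some open $y$ and all $v\in\Gamma_{j-1}^*$, the word $s_{uy}(v)$ vetoes both $(j,0)$ and $(j,1)$. Then each such word is $(j-1)$-valid, and the sets at its pauses contain $j$ as well as $j+1,\dots,d$. So $s$ is committed at level $j-1$ after the $(j-1)$-fresh word $uy$, and the induction hypothesis applies.

Otherwise every open $y$ has an open extension $y\,v\,(j,\beta)$ with $v\in\Gamma_{j-1}^*$. Starting from the empty word, we obtain an infinite word with infinitely many moves of level $j$, none of them vetoed. By $j$-validity, the answers to all these moves contain $0$. Apply Lemma~\ref{lem-ratio} to the sequence of their bits. It gives paths $\pi'$ of $\R$ of arbitrarily large debit with $\deb(\pi')\ge\kappa^2\cre(\pi')$. Let $\pi$ enter $\T_j$ after $u$ and follow $\pi'$. Then $\on_s(\pi)\ge\deb(\pi')$, while
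\[
\wt(\pi)=\deb(\pi')+\kappa\,\cre(\pi')\le(1+1/\kappa)\deb(\pi').
\]
The conclusion follows.
\end{proof}

\section{From the Game to a Timed Plant}\label{sec-plant}

Fix $n,r,\eps$ as in Theorem~\ref{thm-gap} and an integer $\kappa\ge\max(2,2n/\eps)$. Fix two distinct events $a,b\in\Sigma$.

\subsection{Frames}
The \emph{commands} are the elements of the disjoint union of $\Gamma$ and $I$. Number them by a bijection $\nu$ onto $\{1,\dots,g\}$. The \emph{frame} of a command $c$ is
\[
\fr{c}=\underbrace{b^{\nu(c)}a}_{\text{header}}\ \underbrace{a^{r+1}}_{\text{body}} .
\]
The $a$'s of the body are \emph{ticks}. The first $r$ of them are the \emph{marks} $1,\dots,r$. There are two more kinds of header: the \emph{stop header} $a$, and the \emph{test headers} $b^{g+p}a$ for $1\le p\le r$. Every letter of every header will occur with zero delay.

An \emph{encoding} of a word over $\Gamma$ replaces each letter $\gamma$ by a word in
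\[
\fr{\gamma}\,\fr{0}^+\fr{1}^+\cdots\fr{d}^+ .
\]
The factor $\fr{i}^+$ is \emph{slot $i$} of that round.

\subsection{The Plant}
At time $0$ the plant $A$ silently chooses one of four branches.

\smallskip\noindent\textbf{Stop.}
Emit any sequence of frames and then the stop header, all within time $1$. Then optionally execute $f\,a$ with zero delays. Stay silent forever.

\smallskip\noindent\textbf{Audit.}
Guess, letter by letter, an annotated word that is \emph{not} $d$-valid, and emit an encoding of its underlying word within time $1$. In each slot that is missing from the guessed set of its round, insert one arbitrary event of $\Sigma\setminus\{a\}$, during the wait for any one tick of that slot. At the end, execute $f$ and the stop header with zero delays. Stay silent forever.

\smallskip\noindent\textbf{Test} (absent if $r=0$).
Choose $p\in\{1,\dots,r\}$ and $q\in\{0,\dots,\kappa-1\}$. Emit a nonempty sequence of frames, the test header $b^{g+p}a$, and $\kappa$ more $a$'s, called \emph{probes} $0,\dots,\kappa-1$. Mark $p$ of the last frame occurs at some time $t_0\le1$. Probe $q$ occurs at time $t_0+1$, all previous events occur strictly earlier, and all probes occur by time $t_0+2$.

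After the last probe, emit an $a$ after every time unit, forever. Number these unit intervals $0,1,2,\dots$ At most once, at the start of an interval whose number is $q$ modulo $\kappa$, the plant may also execute $f\,\sigma$ with zero delays, for any $\sigma\in\Sigma$.

\smallskip\noindent\textbf{Load.}
Guess a path of $\T$, transition by transition, and emit an encoding of the word it reads. A slot of weight $\alpha>0$ lasts exactly $\kappa\alpha$ time units. Each maximal stretch outside these slots, called a \emph{gap}, lasts at most $1$. Between rounds, the plant may emit the stop header and stay silent forever. This branch has no fault.

\smallskip
Two clocks suffice. One is reset on every transition and enforces the zero delays. The other enforces the remaining constraints, which in each branch concern consecutive time intervals. The control is finite because $d$-validity is regular.

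In Audit we use an automaton for the invalid words in which every state can reach acceptance. Then the plant can always finish its current word or round, so it is timelock-free.

\subsection{The Halting Case}

\begin{lemma}\label{lem-yes}
$A$ is $(\Sigma,1)$-diagnosable, and part~1) of Theorem~\ref{thm-gap} holds.
\end{lemma}

\begin{proof}
Let $s$ be a safe finite-memory strategy. We define an observer $\obs_s$ whose locations are \emph{high} ($O=\Sigma$) or \emph{low} ($O=\{a\}$).
\begin{itemize}
\item It is high while it expects or reads a header, and it decodes the header by counting $b$'s. In a body it counts ticks and does not react to other events.
\item It passes each command in $\Gamma$ to $s$ and stores the latest answer $S$, initially $\varnothing$. It is high in the body of $\fr{i}$ if $i\in S$, and low in all other bodies. After the stop header it stays low.
\item It resets its clock $z_p$ at mark $p$ of every frame. After the test header $b^{g+p}a$, it is low during the probes and records the first probe at which $z_p\ge1$. This is probe $q$. It then counts the $a$'s after the last probe, and is high exactly when the count is $q$ modulo $\kappa$.
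\end{itemize}
All unspecified transitions are loops without resets.

\emph{Diagnosability.} The observer sees every $a$ and every header letter, so its observation determines the division into headers, bodies and probes. Raise an alarm if the observation contains
\begin{enumerate}
\item[(i)] an event after the stop header, or
\item[(ii)] the stop header, and an event other than $a$ in a body, or
\item[(iii)] after the last probe, an event with zero delay.
\end{enumerate}
No non-faulty run raises an alarm. A $1$-faulty run of Stop satisfies~(i), and one of Test satisfies~(iii).

Consider a $1$-faulty run of Audit. The guessed annotation is invalid and the annotation by $s$ is valid. By upward closure, in some round $s$ selects a slot that is missing from the guessed set. The event inserted in that slot is observed, so~(ii) holds.

Thus $A$ is $(\obs_s,1)$-diagnosable. This applies in particular to the strategy that always answers $I$. An observation is a function of the trace, so $A$ is $(\Sigma,1)$-diagnosable.

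\emph{Cost.} Suppose $\M$ halts and take $s$ from Lemma~\ref{lem-game-yes}. We bound the time spent in high locations on a run of duration $t$. The constants in $O(1)$ do not depend on the run. In Stop and Audit this time is at most $1$. In Test it is at most $t/\kappa+O(1)$, even if an extra $a$ shifts the count once.

In Load, let $\pi$ be the path of the completed rounds, so that $\kappa\,\wt(\pi)\le t$. Their slots of positive weight contribute $\kappa\,\on_s(\pi)\le\wt(\pi)+O(1)$. They contain at most $\wt(\pi)+1$ gaps, each of length at most $1$. An unfinished round lasts $O(1)$. So the high time is at most $2t/\kappa+O(1)$, and
\[
\cost(A,\obs_s)\le1+2(n-1)/\kappa\le1+\eps.\qedhere
\]
\end{proof}

\subsection{The Non-Halting Case}

\begin{lemma}\label{lem-no}
Part~2) of Theorem~\ref{thm-gap} holds.
\end{lemma}

\begin{proof}
Let $A$ be $(\obs,\Delta)$-diagnosable, where $\obs$ has granularity $\frac1m$. By adding unused clocks we may assume that $\obs$ has exactly $r$ clocks. Time $0$ counts as a reset of every clock.

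A timing of a sequence of frames is \emph{proper} if header letters have zero delay and ticks have positive delay. It is \emph{short} if it is proper and lasts less than $\frac1m$.

On a proper timing, a clock is positive iff a tick has occurred since its last reset, the current event included. If the clock is below $\frac1m$, this information determines which constraints it satisfies. By induction on the events, all short timings of a sequence of frames therefore produce the same locations and resets in $\obs$. We call this the \emph{reference computation}. It is compatible with taking prefixes. The same induction shows:
\begin{itemize}
\item[($*$)] On any proper timing, $\obs$ follows the reference computation as long as all its clocks are below $\frac1m$.
\end{itemize}

\smallskip
\emph{Step 1: sensor $a$ is on throughout every reference computation.}
Suppose it is off after a prefix $y$ of a sequence of frames. Each of the numbers $1,\dots,g$ names a command. So by appending only $a$'s we can extend $y$ to a sequence of frames followed by the stop header. Let Stop emit this word with a short timing. After $y$, the observer sees nothing and never moves. The runs with and without the final $f\,a$ then have the same observation for every duration. This contradicts diagnosability.

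\smallskip
\emph{Step 2: the observer defines a safe strategy.}
Let $G=3m\kappa^2$. Let $[u]$ be the encoding of $u$ in which each slot has exactly $G$ frames. For $u\in\Gamma^+$, put $i\in s(u)$ iff the reference computation on $[u]$ has $O=\Sigma$ during the wait for every tick of slot $i$ of the last round.

Suppose that the annotation of some word $u$ by $s$ is invalid. Take a short timing of $[u]$. In each slot not selected by $s$, some sensor $\sigma$ is off during the wait for some tick. By Step~1, $\sigma\ne a$. Let Audit guess this annotation and insert these events at these places. The observer neither sees them nor reacts to them. So this faulty run has the same observation, for every duration, as the non-faulty run of Stop on $[u]$ with the same timing. This is a contradiction, and hence $s$ is safe.

\smallskip
\emph{Step 3: either $\cost(A,\obs)=n$, or every reference computation resets every clock in every frame.}
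Suppose that, for a sequence of frames $W$, some clock is not reset in the last frame. The other $r-1$ clocks cannot account for all $r$ marks. So some mark $p$ of that frame is not the last reset of any clock in $W$.

Let $W$ have $E$ ticks, and put $\eta=1/(m(E+2))$. Place the $h$-th tick at time $h\eta$, which gives a short timing. The chosen mark occurs at a time $h_0\eta$ with $1\le h_0<E$. It is the only event at that time, because a mark is always followed by a tick. Append the test header $b^{g+p}a$ at time $E\eta$.

For each $q\in\{0,\dots,\kappa-1\}$, continue by placing probe $i$ at time
\[
h_0\eta+1+(i-q)\eta/\kappa ,
\]
and then emit $a$'s at unit intervals. This is a non-faulty behavior of Test with the choices $p$ and $q$.

Call the probes and the subsequent events \emph{late}. Changing $q$ translates all late events by the same amount. Each late event occurs at a time $h_0\eta+N+\xi$, where the integer $N$ does not depend on $q$ and $|\xi|<\eta$.

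We show by induction on the late events that the transitions of $\obs$ do not depend on $q$. If a clock was last reset at a late event, its value does not depend on $q$. Any other clock was last reset at a time $h\eta$ with $0\le h\le E$ and $h\ne h_0$. Its value is $N+(h_0-h)\eta+\xi$. For every $q$, this lies in $(N,N+\frac1m)$ if $h<h_0$, and in $(N-\frac1m,N)$ if $h>h_0$. So the same guards hold for all $q$.

In particular, the location $\ell_i$ of $\obs$ during unit interval $i$ does not depend on $q$. Suppose $\sigma\notin O(\ell_i)$. Choose $q\equiv i \pmod\kappa$ and insert $f\,\sigma$ at the start of that interval. The observation is unchanged for every duration, which contradicts diagnosability. Hence $O(\ell_i)=\Sigma$ for all $i$, and the cost is $n$.

\smallskip
\emph{Step 4: expensive runs.}
By Step~3 we may assume that reference computations reset every clock in every frame. Let $\pi$ be a path of $\T$ reading $u$. Let Load follow $\pi$ and emit $[u]$ with the following proper timing. The ticks in each slot of positive weight are equally spaced, and all other frames together last at most $\frac1{3m}$.

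A slot lasts at most $\kappa^2$, so every frame lasts at most $\kappa^2/G=\frac1{3m}$. Suppose $\obs$ has followed the reference computation up to some event. Then each clock was last reset in the current or the previous frame, or at time $0$ if the event is in the first frame. So all clocks are at most $\frac2{3m}$. By~($*$) and induction, $\obs$ follows the reference computation on all of $[u]$.

This run lasts between $\kappa\,\wt(\pi)$ and $\kappa\,\wt(\pi)+1$, and it costs at least $n\kappa\,\on_s(\pi)$. By Step~2 and Lemma~\ref{lem-game-no},
\[
\cost(A,\obs)\ge n(1-1/\kappa)\ge n-\eps.\qedhere
\]
\end{proof}

Lemmas~\ref{lem-yes} and~\ref{lem-no} prove Theorem~\ref{thm-gap}.

\begin{corollary}\label{cor-gap}
Fix $n\ge2$, a resource $\mu$ and a rational $0<\eps<1/2$. For timelock-free, $(\Sigma,1)$-diagnosable plants $A$ with two clocks and $n$ events, no algorithm distinguishes $\opt_\mu(A,1)\le1+\eps$ from $\opt_\mu(A,1)\ge n-\eps$.
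\end{corollary}

\begin{proof}
If $\max\ge1$, apply Theorem~\ref{thm-gap} with $r=|Z|$. The observer of part~1) then lies in $\dtamu$.

If $\max=0$, use the plant for $r=0$. The observer of part~1) has no clocks and lies in $\dtamu$. An observer of resource $\mu$ compares its clocks only with $0$, so it follows the reference computation on every proper timing. Steps~1, 2 and~4 of Lemma~\ref{lem-no} then give the lower bound without Step~3.
\end{proof}

\section{Matching Upper Bounds}\label{sec-upper}

\subsection{The Cost of a Finite Observer}
We use a form of the corner-point abstraction~\cite{bbl}, obtained by the rounding argument of~\cite{hmp}. We include the proof because our plants may have cycles of zero duration.

Fix any plant $A$ and resource $\mu$. Rescale time so that all constants are integers, which does not change mean costs. A \emph{cell} is a class of valuations of $Z$ that satisfy the same guards of $\mu$.

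Let $U$ be the timed automaton whose locations are the pairs $(\ell,O)$, with $\ell$ a location of $A$ and $O\subseteq\Sigma$. Its clocks are those of $A$ together with $Z$. It starts by choosing a set $O_0$, which is its first label. A transition of $A$ whose action is not in $O$ is unlabeled and keeps $O$. A transition with action $\sigma\in O$ has one copy, labeled $(\sigma,\varphi,R,O')$, for each cell $\varphi$, each $R\subseteq Z$ and each $O'\subseteq\Sigma$. This copy also tests $\varphi$, resets $R$ and replaces $O$ by $O'$.

Define a graph $H$ of exponential size. A vertex consists of a location of $U$, a region, and an integer valuation capped at the largest constant plus one. The integer valuation is subject to the \emph{relaxed} guards and invariants, in which strict inequalities are made non-strict. There are two kinds of edges.
\begin{itemize}
\item A \emph{unit delay} adds $1$ to the integer valuation and changes nothing else. It has duration $1$ and cost $|O|$.
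\item A transition of $U$ is applied at once to the integer valuation. It is applied to the region after an arbitrary admissible delay, as in the region automaton~\cite{ad}. This edge has duration and cost $0$.
\end{itemize}
Thus a path of $H$ is a feasible sequence of transitions of $U$, together with an integer timing that satisfies the relaxed constraints. For $\obs\in\dtamu$, let $H_{\obs}$ be the reachable part of the product of $H$ with the locations of $\obs$, keeping only the labels that agree with $\obs$.

\begin{lemma}\label{lem-cycle}
$\cost(A,\obs)$ is the largest ratio of cost to duration over the simple cycles of positive duration in $H_{\obs}$, or $0$ if there are none. It is computable and lies in $\{0\}\cup[1,n]$.
\end{lemma}

\begin{proof}
Let $\lambda$ be this value. For a fixed sequence of transitions, the constraints are integer bounds on differences of time stamps, where the end of the run counts as a time stamp. Cost and duration are linear in the time stamps.

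Cycles of duration $0$ have cost $0$. So there is a constant $C$ such that every path of duration $t$ costs at most $\lambda t+C$. Given a run, replace each time stamp $t_i$ by $\lfloor t_i+\theta\rfloor$, where $\theta\in[0,1)$. This preserves the relaxed constraints and gives a path of $H_{\obs}$. Averaging over $\theta$ recovers $t_i$. Hence the same bound holds for runs, and $\cost(A,\obs)\le\lambda$.

Conversely, take a path and a run with the same transitions. Every convex combination of their timings that gives positive weight to the run is again a run. So each path is a limit of runs. Iterating a best cycle gives $\cost(A,\obs)\ge\lambda$.

Finally, once $O=\varnothing$ the set $O$ never changes. On a cycle it is therefore always empty or never empty, and so $\lambda\in\{0\}\cup[1,n]$.
\end{proof}

\subsection{The Decidable Thresholds}

\begin{theorem}\label{thm-threshold}
Restricted to inputs with $k\le1$ or $k\ge|\Sigma|$, Problem~\ref{prob-main} is in 2EXPTIME, and a witness can be computed when one exists. For every fixed $\mu$, $n$ and $k$ with $1<k<n$, it is undecidable, even for $\Delta=1$ and timelock-free two-clock plants with $n$ events.
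\end{theorem}

\begin{proof}
For $1<k<n$, apply Corollary~\ref{cor-gap} with $1+\eps<k<n-\eps$. For $k\ge n$, the problem is $(\Sigma,\Delta)$-diagnosability, which is in PSPACE~\cite{tripakis,cassez}. By Lemma~\ref{lem-cycle}, a threshold $k<1$ is equivalent to $k=0$. It remains to treat $k\in\{0,1\}$.

Call a unit delay \emph{heavy} if $|O|>k$. By Lemma~\ref{lem-cycle}, $\cost(A,\obs)>k$ iff some cycle of $H_{\obs}$ contains a heavy delay. For $k=1$, this uses the fact that $O$ is nonempty throughout such a cycle. An equivalent condition is that some infinite path of $H_{\obs}$ has infinitely many heavy delays.

Consider the following game. The observer chooses $O_0$. Then, repeatedly, the environment chooses $(\sigma,\varphi)$ and the observer answers $(R,O')$. The observer loses a play in two cases.
\begin{enumerate}
\item Some prefix of the play labels both a $\Delta$-faulty and a non-faulty run of $U$, with the same duration and the same times for the labels.
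\item The play equals or extends the label of an infinite path of $H$ with infinitely many heavy delays.
\end{enumerate}
The prefixes in~1) are recognized by the region automaton of a product of two copies of $U$. The copies synchronize on labels, one of them has no $f$, and an extra clock measures the time since the first fault in the other. The plays in~2) are recognized by a B\"uchi automaton obtained from $H$ by eliminating the unlabeled edges. So the losing plays are recognized by a nondeterministic B\"uchi automaton of exponential size $N$.

Each $\obs\in\dtamu$ defines a strategy. This strategy wins iff $A$ is $(\obs,\Delta)$-diagnosable and $\cost(A,\obs)\le k$. Conversely, a finite-memory strategy defines an observer in $\dtamu$: replace its answers to events outside the current set $O$ by loops without resets. Such events occur in no label of a run of $U$, so a winning strategy remains winning.

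The B\"uchi automaton has an equivalent deterministic parity automaton with $2^{O(N\log N)}$ states and $O(N)$ priorities~\cite{piterman}. Parity games are positionally determined and can be solved in time polynomial in their size raised to the number of priorities~\cite{zielonka}. So in doubly exponential time we can decide the game and, if the observer wins, compute a finite-memory winning strategy.
\end{proof}

For integer thresholds, the smallest undecidable case has three sensors and $k=2$.

\subsection{The Best Approximation Ratio}

\begin{theorem}\label{thm-ratio}
Fix $n\ge2$ and a resource $\mu$. Consider the inputs $(A,\Delta)$ in which $A$ has $n$ events and is $(\Sigma,\Delta)$-diagnosable.
\begin{enumerate}
\item Some algorithm always returns an $\obs\in\dtamu$ such that $A$ is $(\obs,\Delta)$-diagnosable and $\cost(A,\obs)\le n\cdot\opt_\mu(A,\Delta)$.
\item No algorithm does this with a ratio $\rho<n$, or with an additive error $\delta<n-1$. If $\max\ge1$, this remains true when the returned finite observer may use any granularity, maximal constant and diagnosis delay, with at most $|Z|$ clocks.
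\end{enumerate}
\end{theorem}

\begin{proof}
For~1), use Theorem~\ref{thm-threshold} to return an observer of cost $0$ if there is one. Otherwise $\opt_\mu(A,\Delta)\ge1$ by Lemma~\ref{lem-cycle}, and we return the observer that keeps all sensors on.

For~2), choose $\eps$ so that $\rho(1+\eps)$, respectively $1+\eps+\delta$, is less than $n-\eps$. Run the supposed algorithm with $\Delta=1$ on the plant from the proof of Corollary~\ref{cor-gap}. Compute the cost of its output by Lemma~\ref{lem-cycle}. This cost is below $n-\eps$ iff $\M$ halts. When $\max\ge1$, part~2) of Theorem~\ref{thm-gap} covers the larger class of outputs.
\end{proof}

\section{Conclusion}

Table~\ref{tab} collects the results for the average number of active sensors. The 2EXPTIME bound suggested in~\cite{cassez} holds at the thresholds $k\le1$ and $k\ge n$. Every threshold in between is undecidable, and no approximation ratio below $n$ can be achieved.

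\begin{table}[ht]
\centering
\caption{Observers with Fixed Resources and $n\ge2$ Sensors}
\label{tab}
\begin{tabular}{||l|c||}\hline\hline
Question & Answer\\\hline\hline
Threshold $k\le1$ & in 2EXPTIME\\\hline
Threshold $1<k<n$ & undecidable\\\hline
Threshold $k\ge n$ & in PSPACE~\cite{tripakis}\\\hline
Optimum $\le1+\eps$ or $\ge n-\eps$ & undecidable\\\hline
Best computable ratio & exactly $n$\\\hline\hline
\end{tabular}
\end{table}

The lower bound relies on two features of the problem. The plant may emit arbitrarily many events in bounded time, and the synthesized observer has no more clocks than the observers it is compared with. We make no claim for plants with a minimum delay between events, or for synthesis with additional clocks.

\end{document}
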